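# CONTINUOUS PARETO-EFFICIENT TARGETS WITH MONOTONIC DISTANCES IN DEA

Claude

*Autonomous unpublished manuscript*

**Abstract** Ando, Kai, Maeda and Sekitani showed that, for every $p$, the $p$-norm distance to the closest Pareto-efficient target can violate monotonicity. This paper determines when another choice of a dominating efficient target has a monotonic distance and is continuous in the data, at units off the weakly efficient frontier. Under variable returns to scale with a total of $n\ge3$ inputs and outputs, such a choice exists if and only if $p=1$. For $p=1$ we construct locally Lipschitz targets whose distance is strongly monotonic, without extending the production possibility set. On every variable returns technology whose condition number is below a bound chosen in advance, our distance at those units is within a factor arbitrarily close to $n$ of that of any dominating target rule with a monotonic and continuous score. The factor $n$ is best possible, and the bound cannot be dispensed with.

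**Keywords:** DEA, closest target, strong monotonicity, continuity

## 1. Introduction

A model of Data Envelopment Analysis (DEA) gives two messages to a Decision Making Unit (DMU): a target and a score. In a distance based model, the score is the distance to the target. The target should be Pareto-efficient, close to the DMU and insensitive to small data errors. The score should decrease when the DMU improves.

Briec [7] obtained weakly monotonic least distance measures by allowing weakly efficient targets. Closest Pareto-efficient targets can also be computed [4], and Pastor and Aparicio [14] asked whether a measure based on them can be strongly monotonic. Ando, Kai, Maeda and Sekitani [1] showed that the least $p$-norm distance is not even weakly monotonic, whether or not the target must dominate the DMU.

Later work recovers monotonicity in three ways. The first replaces the DMU by a set of activities, so that the score need not be its distance to the target [1, 9]. The second enlarges the production possibility set by extended facets or trade-offs [3, 10, 18]. The third restricts the class of models [2]. The additive model and its range-adjusted version RAM [8] need none of these devices, but they choose a furthest target.

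The stability of the target is a separate difficulty. Standard models can have several optimal targets [19], and the reported one may jump under a small change of the data. Scheel and Scholtes [17] study continuity of scores. Russell and Schworm [16] show that a score which identifies Pareto efficiency cannot be continuous everywhere. This obstruction arises on the weakly efficient frontier, so we ask for continuity only off that frontier.

Can a dominating Pareto-efficient target be stable and have a monotonic distance, and how close can it then be? The present study answers these questions under variable returns to scale. Let $n$ be the total number of inputs and outputs.

- For $n\ge3$ and $1<p\le\infty$, no continuous choice of such targets has a weakly monotonic $p$-norm distance. This covers every method of choosing the target, however far away it is.
- For $p=1$, there is a choice with a strongly monotonic distance and a locally Lipschitz target. No model that optimizes a fixed criterion over the dominating efficient targets has this Lipschitz property.
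- The targets can at the same time be closest up to a factor arbitrarily near $n$, among all rules with a monotonic and continuous score. This holds off the weakly efficient frontier, on technologies whose condition number is below a prescribed bound. No continuous choice achieves a factor below $n$.

The construction itself also applies under constant returns to scale.

Section 2 states the axioms and proves the negative results. Section 3 constructs continuous targets and proves that the factor $n$ is sharp. Section 4 gives a Lipschitz variant and a RAM type variant. Section 5 concludes.

## 2. Limitation of Continuous Targets

We write an activity with inputs $x$ and outputs $y$ as $z=(-x,y)\in R^n$, $n\ge2$, so that larger is better. Let $e$ be the vector of ones and $e_i$ the $i$th unit vector. For a vector $s$, put $|s|=\|s\|_1$ and $s_{\min}=\min_i s_i$.

A *technology* is a closed convex set $T=T-R^n_+$ such that the set of feasible slacks
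$$P(z)\equiv\{s\ge0\mid z+s\in T\}$$
is bounded for each $z\in T$. DMUs $z_1,\dots,z_J$ with positive inputs and outputs generate the constant returns technology
$$T_c=\Big\{z\ \Big|\ z\le\sum_j\lambda_jz_j,\ \lambda\ge0\Big\}.$$
Adding $\sum_j\lambda_j=1$ gives the variable returns technology $T_v$. In examples for $T_v$, we omit a common translation that makes the data positive.

The strongly efficient frontier is $E=\{z\in T\mid P(z)=\{0\}\}$. The weakly efficient frontier $E^w$ is the boundary of $T$. We use the two classical scores
$$A(z)\equiv\max\{|s|\mid s\in P(z)\},\qquad \beta(z)\equiv\max\{t\mid z+te\in T\}.$$
The point $z$ is interior if and only if $\beta(z)>0$.

A *target rule* assigns to each $z\in T$ a point $r(z,T)\in E$ with $r(z,T)\ge z$. Its *score* in a given norm is
$$f(z,T)\equiv\|r(z,T)-z\|.$$
The score is nonnegative and vanishes exactly on $E$, so Axioms A and B of [1] hold automatically. We consider the following further axioms.

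**Axiom C:** If $z\le z'$ in $T$, then $f(z,T)\ge f(z',T)$.

**Axiom C′:** If $z\le z'$ in $T$ and $z\ne z'$, then $f(z,T)>f(z',T)$.

**Axiom D₀:** For each $J$, the score is continuous in $(z,z_1,\dots,z_J)$ on the open set where $z$ is interior to $T$.

**Axiom D:** The target is continuous on the same set.

**Axiom D′:** The target is locally Lipschitz on the same set.

In this section the rule need only be defined on the technologies $T_v$, and the norm is any norm that is nondecreasing on $R^n_+$. Put
$$Z(z)\equiv\sup\{\|b-a\|\mid z\le a\le b,\ a\in E^w,\ b\in E\}.\tag{2.1}$$
This is the largest slack that can remain after $z$ has been improved to weak efficiency. A closest target may be much nearer than $Z(z)$, but a monotonic and continuous score cannot be smaller.

**Proposition 2.1.** If a rule satisfies Axioms C and D₀, then $f(z,T)\ge Z(z)$ at every interior point of every $T=T_v$. For the 1-norm,
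$$f(z,T)\ge\max\{\beta(z),Z(z)\}.\tag{2.2}$$

*Proof.* Take $a,b$ as in (2.1). The efficient point $b$ is a convex combination of the DMUs, so it has positive data. For small $\alpha\ge0$, let $T_\alpha$ be generated by $b,z_1-\alpha e,\dots,z_J-\alpha e$. Then $T_0=T$, and $z,a\in T_\alpha$.

Let $w\ge0$, $w\neq0$, be an outer normal to $T$ at $a$. Suppose that $\alpha>0$ and $a\le c\in T_\alpha$. Then $c\le\lambda b+(1-\lambda)(v-\alpha e)$ for some $v\in T$ and $\lambda\in[0,1]$. Hence
$$w\cdot a\le w\cdot c\le w\cdot a-(1-\lambda)\alpha|w|,$$
so $\lambda=1$ and $c\le b$. Therefore $r(a,T_\alpha)=b$. Axiom C gives $f(z,T_\alpha)\ge\|b-a\|$, and we let $\alpha\to0$.

Finally, if $|s|<\beta(z)$, then $z+s<z+\beta(z)e$, so $z+s$ is not efficient. □

When $z$ is close to $E^w$, this bound forces the target to be almost a furthest one. Almost furthest targets can form a disconnected set, and this obstructs continuity.

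**Proposition 2.2.** Let $n\ge3$. If a rule satisfies Axioms C and D on the technologies $T_v$, then the norm is additive on each cone $\{s\ge0\mid s_i=0\}$. In particular, no such rule exists for a $p$-norm with $1<p\le\infty$, with or without fixed positive weights.

*Proof.* Suppose that additivity fails for $i=n$. By continuity and normalization, there are $a,b$ with $a_n=b_n=0$, all other coordinates positive, and
$$\|a\|=\|b\|=1>\|(a+b)/2\|.$$
Neither dominates the other, since the norm is nondecreasing. Thus the two DMUs $a,b$ generate a technology with $E=[a,b]$.

Put $v=b-a$ and $g(t)=\|a+tv\|$. By convexity, $g\le1$ on $[0,1]$ and $g>1$ outside $[0,1]$. Choose $\lambda_0>0$ so that the first $n-1$ coordinates of $a+tv$ are positive on $[-\lambda_0,1+\lambda_0]$. Fix $\alpha>0$ with
$$\alpha\|e_n\|<\min\{g(-\lambda_0)-1,\ g(1+\lambda_0)-1,\ 1-g(1/2)\}.$$

For $|\lambda|\le\lambda_0$, the point $-\lambda v-\alpha e_n$ is interior. Write its target as $a+t(\lambda)v$, where $t(\lambda)\in[0,1]$ is continuous. The point $-\lambda v$ lies on $E^w$ and is dominated by both DMUs. Proposition 2.1 therefore gives
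$$g(t(\lambda)+\lambda)+\alpha\|e_n\|\ge\max\{g(\lambda),g(1+\lambda)\}\ge1.\tag{2.3}$$
At $\lambda=-\lambda_0$ this forces $t(\lambda)+\lambda<0$. At $\lambda=\lambda_0$ it forces $t(\lambda)+\lambda>1$. Hence $t(\lambda)+\lambda=1/2$ for some $\lambda$, which contradicts (2.3). □

## 3. A Strongly Monotonic Measure with Continuous Targets

From now on, scores and $Z$ use the 1-norm. We first replace the lower bound (2.2) by a continuous function. We then construct a target whose distance closely follows a multiple of that function.

### 3.1. A continuous version of the lower bound

Fix $\eta\in(0,1/2]$ and $\Lambda\ge0$, and put
$$\theta=\frac{\eta}{1+\Lambda},\qquad \nu=\frac{\eta^2}{2(1+\Lambda)},\qquad k=\frac{2\log n}{\nu}.$$
Constants in $O(\cdot)$ depend only on $n,\eta,\Lambda$. Define
$$Z_\Lambda(z)\equiv\sup\{A(a)-\Lambda\beta(a)\mid z\le a\in T\},\qquad m(z)\equiv\max\{\beta(z),Z_\Lambda(z)\}.$$
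The functions $\beta,Z_\Lambda,m$ are nonincreasing. For $d\in P(z)$, the definitions give
$$A(z+d)\le A(z)-|d|,\qquad Z\le Z_\Lambda\le A\le(1+\Lambda)m.\tag{3.1}$$

If $T$ is polyhedral, linear programming duality shows that $A$ is a minimum of finitely many affine functions on $T$. We call its Lipschitz constant in the $\infty$-norm the *condition number* $\Lambda(T)$. Since $a+\beta(a)e\in E^w$, we have
$$Z_\Lambda=Z\quad\text{if }\Lambda\ge\Lambda(T).\tag{3.2}$$

Consider pairs $(z,T)$ and $(z',T')$ in which $z,z'$ are interior. A prime marks quantities of the second pair. For $0\le\xi\le1/2$, call the pairs *$\xi$-close* if
$$(1-\xi)P\subseteq P'\quad\text{and}\quad(1-\xi)P'\subseteq P.$$
The inclusion $(1-\xi)P+\xi\beta e\subseteq P$ yields two examples.

- If $d\ge0$ and $|d|\le\beta/2$, then $(z,T)$ and $(z+d,T)$ are $(|d|/\beta)$-close.
- For $T_v$ or $T_c$, take two configurations $(z,z_1,\dots,z_J)$ near a given interior one, at $\infty$-distance $\delta$ from each other. They are $L\delta$-close for a local constant $L$. Indeed, $\beta$ is locally bounded away from zero, the sums $\sum_j\lambda_j$ that represent points above $z$ are locally bounded, and it suffices that $\xi\beta\ge(1+\sum_j\lambda_j)\delta$ for both configurations.

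**Lemma 3.1.** (a) For $\xi$-close pairs, $A'/A$, $\beta'/\beta$ and $m'/m$ are $1+O(\xi)$.

(b) If $z$ is interior, $s\in P$ and $s_{\min}\ge(1-\nu)\beta$, then $|s|\le n(1+\eta)m$.

*Proof.* (a) The claim is immediate for $A$ and $\beta$. Write
$$Z_\Lambda=\sup\{|s|-|d|-\Lambda\beta(z+d)\mid 0\le d\le s\in P\}.$$
Given $(d,s)$, use $(1-\xi)(d,s)$ for the second pair, and put $t=\beta'(z'+(1-\xi)d)$. Then $t\le2\beta\le A$ and $(1-\xi)^2d+(1-\xi)te\in P$. Hence $\beta(z+d)\ge t-3\xi A$, and
$$Z'_\Lambda\ge Z_\Lambda-(1+3\Lambda)\xi A.$$
Symmetry and (3.1) give the claim for $m$.

(b) We may assume that $s_j>(1+\eta)\beta$ for some $j$. Put $d=s_{\min}(e-e_j)$ and $t=\beta(z+d)$. The point
$$\frac{1}{1+\eta}\,s+\frac{\eta}{1+\eta}(d+te)\in P$$
has $j$th coordinate greater than $\beta$. Its other coordinates are at least $s_{\min}+\eta t/(1+\eta)$, and one of them is at most $\beta$. Thus $t\le(1+\eta)\nu\beta/\eta$, so $\Lambda t\le\eta\beta$. It follows that
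$$|s|\le|d|+Z_\Lambda+\Lambda t\le(n-1)\beta+Z_\Lambda+\eta\beta\le(n+\eta)m.\qquad\square$$

### 3.2. The model

Let $\kappa_0\in(0,\eta\nu/18]$ be a constant, to be fixed in Lemma 3.3. At an interior point define
$$\chi\equiv\frac A\beta\ge n,\qquad\kappa\equiv\frac{\kappa_0}{\chi^2},\qquad F\equiv\min\{n(1+\eta)m+\theta A,\ (1-\kappa)A\}.\tag{3.3}$$
For $s>0$, put
$$\varphi(s)=-\frac1k\log\sum_is_i^{-k},\qquad\pi_i=\frac{s_i^{-k}}{\sum_js_j^{-k}}.$$
Then $\varphi(s)\le\log s_{\min}$ and $\partial_i\varphi=\pi_i/s_i$. The $(i,j)$ entry of $-\nabla^2\varphi$ is $((k+1)\pi_i\delta_{ij}-k\pi_i\pi_j)/(s_is_j)$. Consequently,
$$\operatorname{diag}(\pi_i/s_i^2)\preceq-\nabla^2\varphi(s)\preceq(k+1)s_{\min}^{-2}I.\tag{3.4}$$
On the set where $s>0$ and $|s|>F$, define
$$\Phi(s)\equiv\frac A\kappa\,\varphi(s/A)+A\log\frac{|s|-F}{A},$$
and put $\Phi=-\infty$ elsewhere. The first term is a relative of Nash's bargaining objective [13]. The second is a barrier on the value of a linear objective, as in Renegar [15]. Its small relative weight $\kappa$ will make $|s|$ inherit the monotonicity of $F$.

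For $w\in[0,8]^n$, let
$$s(w)\equiv\arg\max\{\Phi(s)+w\cdot s\mid s\in P\}.\tag{3.5}$$
This section needs only $w=0$; the other values are used in Section 4. Since $\beta>0$ and $F<A$, the objective is finite somewhere on $P$. It is upper semicontinuous, and on its domain it is strictly concave and strictly increasing. Thus $s(w)$ exists and is unique, and $z+s(w)\in E$.

**Lemma 3.2.** For $s=s(w)$ and $u=|s|-F$,
$$\frac{\kappa^2A}{2}\le u\le\frac{18\kappa A}{\nu},\qquad s_{\min}\ge\frac{\kappa\beta}{19n},\qquad\frac{u}{s_{\min}}\le\frac{27n\kappa\chi}{\nu}.$$

*Proof.* The optimality condition is
$$\Big(\nabla\varphi(s)+\frac\kappa u e+\frac\kappa A w\Big)\cdot(\hat s-s)\le0\qquad(\hat s\in P).\tag{3.6}$$
Note that $\nabla\varphi(s)\cdot s=1$. Taking $|\hat s|=A$ and using $A-F\ge\kappa A$, we get $\kappa^2A/u\le1+9\kappa\le2$. This is the lower bound on $u$.

Taking $\hat s=\beta e$ and using $u\le A$, we get
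$$\nabla\varphi(s)\cdot(\beta e-s)\le9\kappa A/u.\tag{3.7}$$
If $F=(1-\kappa)A$, then $u\le\kappa A$. Otherwise $|s|>n(1+\eta)m$, and Lemma 3.1(b) gives $s_{\min}<(1-\nu)\beta$. Then
$$\varphi(\beta e)-\varphi(s)\ge\nu-(\log n)/k=\nu/2.$$
Concavity and (3.7) give the upper bound on $u$.

A smallest coordinate of $s$ has $\pi_i\ge1/n$. Hence (3.7) also gives $\beta/(ns_{\min})\le1+9\kappa A/u$. The last two inequalities follow from this and the bounds on $u$. □

**Lemma 3.3.** If $\kappa_0$ is small enough in terms of $n,\eta,\Lambda$, then for all $t\in[0,8]$ and all interior points $z\le z'$ of the same technology,
$$|s'(te)|\le|s(te)|-\frac\theta2|z'-z|.$$

*Proof.* By subdividing the segment, we may assume that $d=z'-z$ satisfies $|d|\le\beta/2$. By Lemma 3.1(a), the relative changes of $\kappa$, $\kappa A$ and $\kappa/A$ are $O(|d|/\beta)$. Since $\kappa A\le\kappa_0\beta$, the quantity $\kappa A$ changes by $O(\kappa_0|d|)$. For small $\kappa_0$, (3.1) shows that both entries of the minimum in (3.3) fall by at least $\theta|d|$. Thus
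$$F'-F\le-\theta|d|.\tag{3.8}$$

Write $s=s(te)$ and $s'=s'(te)$. Let $v=(z'+s')-(z+s)$ be the movement of the target, and put $D=e\cdot v$. Since $s>0$, the vector in parentheses in (3.6) is normal to $T$ at $z+s$. The same holds at $z'+s'$. Adding the two normal inequalities gives
$$0\le(\nabla\varphi(s')-\nabla\varphi(s))\cdot v+\Big(\frac{\kappa'}{u'}-\frac\kappa u+\frac{t\kappa'}{A'}-\frac{t\kappa}A\Big)D.\tag{3.9}$$

Let $Q$ be the average of $-\nabla^2\varphi$ over $[s,s']$. By (3.4) and concavity of the smallest coordinate,
$$0\preceq Q\preceq\frac{k+1}{s_{\min}s'_{\min}}I.$$
The first term of (3.9) equals $-(v-d)^\top Qv$, which is at most $d^\top Qd/4$.

Since $u'-u=D-|d|-(F'-F)$, the second term equals $\kappa D(G-D)/(uu')$, where
$$G=|d|+F'-F+\Big(\frac{\kappa'}\kappa-1\Big)u+\frac{tuu'}A\Big(\frac{\kappa'A}{\kappa A'}-1\Big).$$
By (3.8) and Lemma 3.2, $G\le(1-\theta+O(\kappa_0))|d|$. Moreover, (3.9) and Lemma 3.2 give
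$$D(D-G)\le\frac{k+1}{4\kappa}\,\frac{u}{s_{\min}}\,\frac{u'}{s'_{\min}}\,|d|^2=O(\kappa\chi^2)|d|^2=O(\kappa_0)|d|^2.$$
Therefore
$$D\le\max\{G,0\}+O(\sqrt{\kappa_0})|d|\le(1-\theta/2)|d|$$
for small $\kappa_0$. Since $|s'|-|s|=D-|d|$, the lemma follows. □

Fix such a $\kappa_0$. Our rule is $r(z,T)=z+s(0)$ at interior points. On $E^w$ it uses the lexicographically largest optimal slack of the additive model, so that $f=A$ there.

**Theorem 3.1.** This rule satisfies Axiom D for $T_v$ and $T_c$. On every technology,
$$f(z,T)-f(z',T)\ge\frac\theta2|z'-z|\qquad(z\le z'\text{ in }T),\tag{3.10}$$
so Axiom C′ holds. Moreover, let $f^\circ$ be the 1-norm score of any rule satisfying Axioms C and D₀ on the technologies $T_v$. If $T=T_v$, $\Lambda(T)\le\Lambda$ and $z$ is interior, then
$$f(z,T)\le(n+(n+2)\eta)\,f^\circ(z,T).\tag{3.11}$$

*Proof.* Consider $\xi$-close pairs with $\xi\to0$. Then $P'\to P$, and $\Phi'\to\Phi$ uniformly on compact subsets of the domain of $\Phi$. By Lemma 3.2, the points $s'(0)$ eventually lie in one such subset. Comparison with $(1-\xi)s(0)\in P'$ shows that each of their limit points maximizes $\Phi$ on $P$, and hence equals $s(0)$. This proves Axiom D.

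For two interior points, (3.10) is Lemma 3.3. If $z\in E^w$, then $z'\in E^w$ and (3.1) applies. In the remaining case, $z_\alpha=z+\alpha(z'-z)$ is interior for $0\le\alpha<1$ and $z'\in E^w$. Both $m(z_\alpha)$ and $A(z_\alpha)$ are at least $A(z')$. Hence
$$f(z,T)-\frac{\alpha\theta}2|z'-z|\ge f(z_\alpha,T)>F(z_\alpha)\ge A(z')-\kappa_0\beta(z_\alpha).$$
Letting $\alpha\to1$ proves (3.10).

Finally, (3.1), Lemma 3.2 and $\kappa_0\le\eta\nu/18$ give
$$f=F+u\le n(1+\eta)m+\eta m+\eta\beta\le(n+(n+2)\eta)m.$$
By (3.2) and Proposition 2.1, $m=\max\{\beta,Z\}\le f^\circ$. □

The numbers $A$ and $\beta$ are values of linear programs. For polyhedral $T$, the function $\beta$ is a minimum of affine functions, one for each facet, so $Z_\Lambda$ needs one linear program per facet. The target is then found by one convex program. For $\Lambda=0$ we have $Z_\Lambda=A$, so Axioms C′ and D are obtained without identifying any facets.

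### 3.3. Sharpness

Neither the factor $n$ nor the restriction on $\Lambda(T)$ can be removed from (3.11).

**Proposition 3.1.** Consider rules on the technologies $T_v$, and call a rule satisfying Axioms C and D₀ a *competitor*.

(a) For each $0<c<n$, there are a technology $T$ and a competitor such that every rule satisfying Axiom D has $f(z,T)>cf^\circ(z,T)$ at some interior $z$.

(b) No competitor is within a constant factor of all competitors at all interior points of all technologies $T_v$.

*Proof.* Put $\rho(z)=\min_i\max\{t\mid z+te_i\in T\}$ and
$$f^\circ=\min\{A,\rho+Z_\Lambda\}.$$
This function is nonincreasing. It is continuous at interior configurations, by Lemma 3.1(a), its proof, and the fact that $\rho'/\rho=1+O(\xi)$.

Moving first along a best coordinate and then to $E$ gives a dominating efficient target at distance at most $f^\circ$. There is also one at distance $A\ge f^\circ$. The dominating efficient targets form the efficient set of the polytope $z+P(z)$, and the efficient set of a polytope is connected [12]. Hence one of them has distance exactly $f^\circ$. Thus $f^\circ$ is the score of a competitor for every $\Lambda$.

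For small $\omega>0$, put $b_i(z)=-z_i-\omega\,e\cdot z$. Let $T_\omega$ be generated by the vertices of
$$\{z\ge-2e\mid b(z)\ge0\}.$$
In the region $z\ge-e$, this technology is given by $b(z)\ge0$, and every boundary point is efficient. With $\Lambda=\Lambda(T_\omega)$, we therefore have $Z_\Lambda=0$ and $f^\circ\le\min_ib_i$ in that region.

(a) Choose $\omega$ with $(1+n\omega)c<n$. The simplex $\{z\mid b(z)\ge0,\ e\cdot b(z)=1\}$ lies in the region $z\ge-e$. Suppose that $f\le cf^\circ$ on its relative interior. The vector $b(r(z))$ is nonnegative, has a zero coordinate, and satisfies
$$e\cdot b(r(z))=1-(1+n\omega)f\ge1-(1+n\omega)c/n>0.$$
Also $r(z)-z\to0$ as $z$ approaches the relative boundary. Thus $b(z)\mapsto b(r(z))/|b(r(z))|$ extends to a continuous retraction of a simplex onto its boundary. This contradicts Brouwer's theorem.

(b) As $\omega\to0$, the DMUs converge to the vertices of $[-2,0]^n$. In the limit technology, $z=-(\delta,1,\dots,1)$ with $0<\delta<1$ has $Z(z)\ge1$. By Proposition 2.1 and Axiom D₀, any fixed competitor has score at least $1/2$ at $(z,T_\omega)$ for small $\omega$. The competitor above has score at most $\delta+n\omega$. Since $\delta$ is arbitrary, the ratio is unbounded. □

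## 4. Lipschitz and RAM Type Variants

Continuity does not say that the error in a target is proportional to the error in the data. The usual way of defining a model cannot achieve this. Call a rule *consistent* if $r(z,T')=r(z,T)$ whenever $r(z,T)\in E'\subseteq E$. A rule is consistent if it selects the best dominating efficient target by a criterion and a tie-breaking order that do not depend on $T$.

**Proposition 4.1.** No consistent rule on the technologies $T_v$ satisfies Axiom D′.

*Proof.* Put $v(\alpha)=(\cos\alpha,-\sin\alpha,0,\dots,0)$ for $0\le\alpha\le\pi/2$, and fix $z=-2e$. Under Axiom D′, the target of $z$ is $L$-Lipschitz, for some $L$, on the compact set of pairs of DMUs in the Euclidean unit ball.

For the DMUs $\pm v(\alpha)$, write the target as $t(\alpha)v(\alpha)$. Since $t(0)=1$ and $t(\pi/2)=-1$, the function $t$ has a zero $\alpha$. Let $|\alpha'-\alpha|<1/L$ and $t'=t(\alpha')$. By consistency, the DMUs $0,t'v(\alpha)$ give the target $0$, and the DMUs $0,t'v(\alpha')$ give the target $t'v(\alpha')$. Hence $|t'|\le L|t'||\alpha'-\alpha|$, so $t'=0$. Repeating this step gives $t\equiv0$, a contradiction. □

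We will instead select one of the points $s(w)$, using optimal values of (3.5), which are Lipschitz in the data. The main task is to do so without losing monotonicity.

### 4.1. An auxiliary selection lemma

The following tool uses two familiar ideas, the stability of approximate minimizers [5] and selection by centroids [6]. We also use [11, Theorem 4.1] in the following form. If a convex body $K\subset R^\ell$ has centroid $c$ and covariance matrix $\Sigma$, then
$$\sqrt{v^\top\Sigma v}\le\max_{y\in K}v\cdot(y-c)\le(\ell+1)\sqrt{v^\top\Sigma v}\qquad(v\in R^\ell).\tag{4.1}$$
In this subsection, $\|\cdot\|$ is Euclidean, $B$ is its closed unit ball, and constants depend only on $\ell$. For a continuous convex function $h$ on $B$, let $\mathcal D(h)$ be the set of its subgradients at interior points of $B$.

**Lemma 4.1.** There is a selection $S(h)\in\mathcal D(h)$ such that $S(\lambda h+\text{const})=\lambda S(h)$ for $\lambda>0$, and
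$$\|S(h)-S(h')\|\le C_\ell\max_B|h-h'|.$$

*Proof.* We construct a Lipschitz operation $h\mapsto h^+$ with $\mathcal D(h^+)\subseteq\mathcal D(h)$ that lowers the affine dimension of $\mathcal D(h)$ unless it is zero. After $\ell$ steps the function is affine, and $S(h)$ is its slope. Each step will commute with positive scaling and ignore additive constants.

*Construction.* Normalize $h(0)=0$. Put $a=1/(40(\ell+1))$, $b=1/(16(\ell+1)^2)$, and
$$g(x)=\max_{q\in B}(q\cdot x-h(q)),\qquad\tau=\max_{\|q\|\le a}(h(q)+h(-q)),\qquad K=\{g\le\tau\}.$$
The function $g$ is convex and 1-Lipschitz. It attains its minimum $0$ at a point $x_0\in\partial h(0)$. Testing with opposite vectors of length $a$ gives
$$g(x)+g(y)\ge a\|x-y\|-\tau.\tag{4.2}$$
Thus $\operatorname{diam}K\le3\tau/a$. If $\tau=0$, put $c=x_0$ and $p=0$.

Suppose that $\tau>0$. Then $K$ is a convex body, and $\operatorname{diam}K\ge\tau/(2a)$. Indeed, if $\operatorname{diam}K<\tau/a$, convexity gives $g(x)\ge a\|x-x_0\|$ outside $K$. Conjugacy then gives $h(q)-q\cdot x_0\le a\operatorname{diam}K$ for $\|q\|\le a$, so $\tau\le2a\operatorname{diam}K$.

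Let $c$ be the centroid of $K$ and $Q=(a/\tau)^2\Sigma$. By (4.1), $Q$ has an eigenvalue at least $b$. Divide $[b/2,b]$ into $\ell$ equal intervals. Let $\psi_j$ be continuous, zero to the left of the $j$th interval, linear on it, and one to its right. One interval has no eigenvalue in its interior, so one of the matrices $\psi_j(Q)$ is a nonzero orthogonal projection $\Pi$. Put
$$p(x)=2\sum_{j=1}^\ell\|\psi_j(Q)(x-c)\|.$$

In both cases, define
$$h^+(q)=\frac2a\max_x\Big\{\frac a2\,q\cdot x-g(x)-p(x)\Big\}.$$
By (4.2) the maximum is attained for $\|q\|<2$, and the maximizers are the subgradients of $h^+$. For $q\in B$, comparison with $c$ shows that a maximizer satisfies $g(x)\le\tau+(a/2)\|x-c\|$. By (4.2),
$$\|x-c\|\le6\tau/a.\tag{4.3}$$
If $\tau=0$, this gives $\mathcal D(h^+)=\{x_0\}$. The next two steps treat $\tau>0$.

*Inclusion.* At a maximizer $x$, there is $v\in\partial p(x)$ with $(a/2)q-v\in\partial g(x)$. We have $v\cdot(x-c)\ge0$ and $v^\top Qv\ge(b/2)\|v\|^2$. For $y\in K$, the subgradient inequality gives
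$$-v\cdot(y-c)\le\tau+(a/2)\|y-x\|\le6\tau.$$
By (4.1), $\|v\|\le6a/\sqrt{b/2}<0.85$. Thus $(a/2)q-v$ is interior to $B$, and $x\in\mathcal D(h)$ by conjugacy.

*Dimension.* Replacing $x$ by $x-\Pi(x-c)$ lowers $p$ by at least $2\|\Pi(x-c)\|$, because all $\psi_j(Q)$ commute with $\Pi$. The other terms change by at most $(1+a/2)\|\Pi(x-c)\|$. Hence $\Pi(x-c)=0$ on $\mathcal D(h^+)$.

This equation cannot hold on all of $\mathcal D(h)$. If it did, a unit vector $v$ in the range of $\Pi$ would satisfy $h(v)=v\cdot c$. Then $v\cdot(y-c)\le g(y)\le\tau$ on $K$. This contradicts (4.1), since $\sqrt{b/2}>a$. Thus the dimension drops.

*Lipschitz property.* Let $\delta=\max_B|h-h'|$ after normalization, which at most doubles the distance. Then $|g-g'|\le\delta$ and $|\tau-\tau'|\le2\delta$. It suffices to show that $|p-p'|=O(\delta)$ at the maximizers of both problems.

If $\tau\le6\delta$, then (4.2) and (4.3) put all these maximizers within $O(\delta)$ of both $c$ and $c'$. So both penalties are $O(\delta)$ there.

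If $\tau>6\delta$, then $K'$ lies between $\{g\le\tau-3\delta\}$ and $\{g\le\tau+3\delta\}$. By convexity, it lies between the copies of $K$ scaled about $x_0$ by $1\mp3\delta/\tau$. The uniform distributions on $K$ and $K'$ therefore differ by $O(\delta/\tau)$ in total variation. Their supports lie in a ball of radius $O(\tau)$, so $c'-c=O(\delta)$ and $Q'-Q=O(\delta/\tau)$. A Lipschitz function applied to symmetric matrices is Lipschitz in the Frobenius norm. Together with (4.3), this gives $|p-p'|=O(\delta)$. □

### 4.2. Lipschitz targets with a strongly monotonic distance

At an interior point, put
$$\sigma(t)=|s(te)|,\qquad V(t)=\max_{s\in P}\{\Phi(s)+t|s|\}.$$
The function $\sigma$ is the derivative of the convex function $V$, so it is nondecreasing. Its average
$$\bar\sigma\equiv\frac12\int_3^5\sigma(t)\,dt=\frac{V(5)-V(3)}2\tag{4.4}$$
is strongly monotonic in $z$ by Lemma 3.3. We use a penalty that draws the distance towards $\bar\sigma$.

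Let $\varepsilon=\varepsilon_0\chi^{-K_0}$. The constants $K_0\ge1$ and $\varepsilon_0>0$ will be chosen below, subject to $K_0\sqrt{\varepsilon_0}\le1$. For $(q,\tau)$ in the unit ball of $R^n\times R$, define
$$h(q,\tau)\equiv\max_{s\in P}\Big\{\Phi(s)+4|s|-2\big||s|-\bar\sigma\big|+\tau(|s|-\bar\sigma)+\varepsilon q\cdot s\Big\}.\tag{4.5}$$
The maximizer is unique. By its optimality condition, it equals $s(te+\varepsilon q)$ for some $t\in[1,7]$, where
$$t\ge5\ \text{ if }|s|<\bar\sigma,\qquad t\le3\ \text{ if }|s|>\bar\sigma.\tag{4.6}$$
The convex function $h$ has gradient $(\varepsilon s,|s|-\bar\sigma)$. Therefore
$$S(h)=(\varepsilon s^*,\ |s^*|-\bar\sigma)\tag{4.7}$$
for one of these maximizers $s^*$. Define $r(z,T)=z+s^*$ at interior points, and keep the previous rule on $E^w$.

**Theorem 4.1.** For suitable $K_0,\varepsilon_0$ depending only on $n,\eta,\Lambda$, this rule has all the properties in Theorem 3.1 and satisfies Axiom D′ for $T_v$ and $T_c$.

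*Proof.* The construction commutes with scaling, so we assume $A=1$ at the pair under consideration. The letter $H$ denotes a bound $C\chi^K$ that may increase from line to line. Here $C,K\ge1$ depend only on $n,\eta,\Lambda$, and not on $K_0,\varepsilon_0$.

Consider the convex set
$$\Omega=\{s\mid s_{\min}\ge\kappa\beta/(38n),\ F+\kappa^2/4\le|s|\le2\}.$$
By Lemma 3.2, it contains a neighborhood of all points $s(w)$, and also of all $s'(w)$ for $\xi$-close pairs with small $\xi$. On $\Omega$, the first two derivatives of $\Phi$ are bounded by $H$. By Lemma 3.1(a), $\Phi'-\Phi$ and its gradient are bounded there by $H\xi$.

Since $\pi_i\ge(s_{\min}/s_i)^k/n$, (3.4) gives $-\nabla^2\Phi\succeq I/H$ on $\Omega$. Adding optimality conditions yields
$$\|s(w)-s(\tilde w)\|_2^2\le H\,(w-\tilde w)\cdot(s(w)-s(\tilde w)).\tag{4.8}$$
In particular, $s(\cdot)$ and $\sigma$ are $H$-Lipschitz.

*Step 1: Lipschitz continuity.* For small $\xi$ we have $|\varepsilon'-\varepsilon|=O(K_0\varepsilon\xi)=O(\sqrt\varepsilon\,\xi)$. Test each maximization problem with $1-\xi$ times the maximizer for the other pair. This gives, in turn,
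$$|V'-V|\le H\xi,\qquad|\bar\sigma'-\bar\sigma|\le H\xi,\qquad|h'-h|\le H\xi.$$
Lemma 4.1 and (4.7) give $|s^{*\prime}-s^*|\le H\xi/\varepsilon$. This proves Axiom D′. It also shows that $f$ and $\bar\sigma$ are Lipschitz along any segment between interior points $z\le z'$.

*Step 2: if $f\ne\bar\sigma$, all relevant maximizers are close together.* Suppose that $f<\bar\sigma$; the other case is symmetric. By (4.6), $\sigma(5)\le\bar\sigma+H\varepsilon$. Put $W=\sigma(5)-\sigma(3)$. For $t\in[3,5]$,
$$\sigma(5)-\sigma(t)\ge\max\{0,W-H(t-3)\}.$$
Integration gives $\sigma(5)-\bar\sigma\ge W^2/(4H)$. Hence $W\le H\sqrt\varepsilon$.

For every maximizer in (4.5), the associated $t$ satisfies $|\sigma(t)-\bar\sigma|\le H\varepsilon$. This follows from (4.6), the inequalities $\sigma(3)\le\bar\sigma\le\sigma(5)$, and $\big|\sigma(t)-|s|\big|\le H\varepsilon$.

Let $X$ consist of all maximizers in (4.5), together with $s(3e)$ and $s(5e)$. Applying (4.8) to multiples of $e$, we obtain
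$$\operatorname{diam}X\le H\varepsilon^{1/4}.$$

*Step 3: if $f\ne\bar\sigma$, the coordinate sum of the target hardly moves.* Keep $T$ fixed, and let $z'=z+d$ with $d\ge0$ sufficiently small. By Step 1, $f'\ne\bar\sigma'$ and the two targets are within $\varepsilon^{1/4}$ of each other. So the convex hull $Y$ of $(z+X)\cup(z'+X')$ has diameter at most $H\varepsilon^{1/4}$. Moreover, $Y\subseteq T$, and both $Y-z$ and $Y-z'$ lie in $\Omega$.

In terms of the target $y=z+s$, the maxima in (4.4) and (4.5) may thus be taken over the same set $Y$ for both pairs. The function
$$y\mapsto\Phi'(y-z')-\Phi(y-z)$$
has gradient at most $H|d|$ on $Y$. It therefore differs from a constant by at most $H\varepsilon^{1/4}|d|$.

Put $\bar R=\bar\sigma+e\cdot z$. By (4.4), $2\bar R$ is the difference between the values of $\max_{y\in Y}\{\Phi(y-z)+t\,e\cdot y\}$ at $t=5$ and $t=3$. The constant cancels, so
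$$|\bar R'-\bar R|\le H\varepsilon^{1/4}|d|.$$

In (4.5) we have $|s|-\bar\sigma=e\cdot y-\bar R$. The term $4|s|$ changes by a constant, and the term $\varepsilon q\cdot s$ changes by at most $H\sqrt\varepsilon|d|$. Hence $h'-h$ differs from a constant by at most $H\varepsilon^{1/4}|d|$. Lemma 4.1 and the last coordinate of (4.7) now give
$$|e\cdot r'-e\cdot r|\le H\varepsilon^{1/4}|d|.$$
With $H=C\chi^K$ in this inequality, choose $K_0=4K$ and then $\varepsilon_0$ so small that $C\varepsilon_0^{1/4}\le1/2$. We obtain $f'-f\le-|d|/2$.

*Step 4: conclusion.* Parametrize a segment between interior points $z\le z'$ by 1-norm length. At almost every point where $f=\bar\sigma$, these two Lipschitz functions have the same derivative. It is at most $-\theta/2$ by Lemma 3.3. At almost every other point, Step 3 shows that the derivative of $f$ is at most $-1/2$. Integration gives (3.10) for interior points.

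The boundary cases of (3.10), and the bound (3.11), follow as in Theorem 3.1, because $s^*$ is one of the points covered by Lemma 3.2. □

Proposition 2.2 and Theorem 4.1 together settle the existence question for every $p$.

**Theorem 4.2.** Let $n\ge3$ and $p\in[1,\infty]$. For target rules on the technologies $T_v$, scored by the $p$-norm, the following are equivalent.

1. Some rule satisfies Axioms C and D.
2. Some rule satisfies Axioms C′ and D′.
3. $p=1$.

### 4.3. RAM type variant

Suppose that every variable has a positive observed range. Divide each variable by its range, and apply the rule of Theorem 4.1 to $T_v$. The rule's slack depends only on $P(z)$, so the efficiency measure $1-f/n$ is unit invariant and translation invariant. Since $f\le A$, it lies between RAM and 1, and it equals 1 exactly on $E$. Like RAM, it is strongly monotonic when the ranges are held fixed. Its target is in addition locally Lipschitz in the data at interior points.

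## 5. Conclusions and Future Research

Under variable returns to scale with at least three variables, the 1-norm is the only $p$-norm in which continuous, dominating, Pareto-efficient targets can have a monotonic distance. In that norm, strong monotonicity and locally Lipschitz targets can be obtained together on the original production possibility set. Compared with rules that have only a continuous monotonic score, continuous targets cost a factor $n$ in distance, in the sense of Theorem 3.1 and Proposition 3.1.

Three questions remain. Our negative results use dominating targets and variable returns to scale, and it is open how far they extend without these assumptions. The local Lipschitz constants in our proof are large, and Section 4.2 does not give a practical algorithm. Finally, the closeness guarantee uses $Z_\Lambda$, and it would be useful to obtain a comparable guarantee without enumerating facets.
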